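\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}^\pi}
\newcommand{\PW}{\Pi_{\mathcal W}}
\newcommand{\etaW}{\eta_{\mathcal W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\title{Unbiased and Mean-Preserving Wasserstein\\ Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional reinforcement learning algorithm must compress each Bellman target to a finite description, using only sampled transitions. The two standard solutions each give something up. The categorical projection needs a grid fixed in advance, and the quantile projection distorts expected returns. Neither is non-expansive in the 2-Wasserstein distance, whose own sample gradients are biased. In this paper, we show that none of these concessions is necessary. We construct an unbiased update on $K$ movable atoms which acts on the mean exactly as temporal-difference learning does, and whose projected Bellman operator is a $\gamma$-contraction in the 2-Wasserstein distance. We prove that a projection with these properties exists for the $p$-Wasserstein distance if and only if $p=2$. The algorithm converges almost surely for tabular evaluation, for tabular control, and for on-policy evaluation with linear function approximation. Its projection errors do not compound: relative to the range of the returns, the error of its fixed point vanishes as $K\to\infty$, uniformly over all Markov decision processes and discount factors. This is false for both the categorical and the quantile fixed point.
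\end{abstract}

\section{INTRODUCTION}

Distributional reinforcement learning (RL) predicts the law of the random return, where classical value-based RL predicts only its expectation. Its starting point is that the distributional Bellman operator is a contraction in the Wasserstein distances \citep{C51}. It has proved hard to pass this property on to a learning algorithm. An algorithm stores finitely many parameters and sees one transition at a time, and the sample gradients of a Wasserstein loss are biased \citep{Cramer,QR}. This bias continues to shape the design of algorithms \citep{Debes}.

\citet{CDRL} identified what makes the categorical approach work in spite of this. Its projection is a non-expansion in a Hilbert geometry, its sampling noise has mean zero, and it preserves expected values. These facts give, in turn, a contractive projected Bellman operator, a convergent sample-based algorithm, and recovery of the optimal policy. The price is a fixed grid which must contain every target. The same paper showed that the categorical projection can expand the $p$-Wasserstein distance $d_p$ for every $p>1$. It closed by proposing adaptive supports, a study of function approximation, and a search for other algorithms in its framework.

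The main alternatives found since then each lose one of the three properties. Quantile methods move their atoms and contract in $d_\infty$ \citep{QR}, and their tabular evaluation theory is now well developed \citep{QTD,Cheng}. However, they do not preserve means, and so can prefer suboptimal actions \citep{Stats}. The nearest-point projection in $d_2$ preserves means and is non-expansive \citep{Achab,AchabNeu}. However, it consists of conditional values-at-risk, which cannot be identified from single samples without auxiliary statistics \citep{Gneiting,FZ}. With linear function approximation, the convergence theory for categorical methods retains the grid and allows negative probabilities \citep{S51,Peng}.

We show that all three properties can be had with movable atoms, in the 2-Wasserstein geometry itself. We take the mixture update and the hat functions of \citet{CDRL}, but attach the hat functions to the current atoms. The resulting update is affine in the target, and hence unbiased. It is not the gradient of a Wasserstein loss, so the negative results above do not apply. It nevertheless satisfies an exact dissipation inequality in $d_2$ (Proposition~\ref{prop:key}), which leads to the following results.
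\begin{enumerate}
\item[(i)] There is a projection onto $K$ equally weighted atoms which is learnable from samples, preserves means, and is non-expansive in $d_2$. No such projection exists for any other $d_p$ (Theorem~\ref{thm:p}).
\item[(ii)] The error of the projected fixed point is at most the range of the return times a quantity which tends to zero with $K$ and depends on nothing else (Theorem~\ref{thm:horizon}). In particular, the customary power of $1/(1-\gamma)$ is absent.
\item[(iii)] The sample-based algorithm converges for evaluation and control, assuming only finite variance of the rewards (Theorems~\ref{thm:eval} and~\ref{thm:control}).
\item[(iv)] With linear function approximation it converges on-policy, at mean-square rate $O(1/t)$, and all its predictions are probability distributions (Theorem~\ref{thm:fa}).
\end{enumerate}

Section~\ref{sec:background} fixes notation and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:analysis} states the results, all of which are proved in the appendix.

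\section{BACKGROUND}\label{sec:background}

\subsection{Markov decision processes and return distributions}

We work with a Markov decision process (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, and write $s=(x,a)$ for elements of $\mathcal S=\mathcal X\times\mathcal A$. The reward and next state have joint law $P(\cdot\mid s)$, and the discount factor is $\gamma\in[0,1)$. Throughout, rewards have finite second moments.

A policy $\pi$ generates state-action pairs $S_t$ and rewards $R_t$. The return distribution $\eta_\pi^s$ is the law of $\sum_{t\ge0}\gamma^tR_t$ given $S_0=s$. It belongs to $\mathscr P_2(\R)$, the set of distributions with finite second moment. For $\nu\in\mathscr P_2(\R)$, we write $F_\nu$ for its cumulative distribution function (CDF) and $m(\nu)$ for its mean.

\subsection{The distributional Bellman operator}

Let $f_{r,\gamma}(z)=r+\gamma z$, and let $\#$ denote the pushforward of a measure. The distributional Bellman operator acts on $\mathscr P_2(\R)^{\mathcal S}$ by
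\[
(\T\eta)^s=\E_\pi\big[(f_{R_0,\gamma})_\#\eta^{S_1}\mid S_0=s\big].
\]
For $1\le p\le\infty$, the Wasserstein distance $d_p(\nu,\nu')$ is the least $L^p$ distance between random variables with laws $\nu$ and $\nu'$. It equals the $L^p(0,1)$ distance between the quantile functions. Put $\overline d_p(\eta,\eta')=\max_s d_p(\eta^s,\eta'^s)$. The operator $\T$ is a $\gamma$-contraction in $\overline d_2$ with fixed point $\eta_\pi$ \citep{C51}. We will often use joint convexity: for random distributions $\widehat\nu$ and $\widehat\nu'$, mixing the optimal couplings gives
\begin{equation}\label{eq:convex}
d_2^2(\E\widehat\nu,\E\widehat\nu')\le\E\,d_2^2(\widehat\nu,\widehat\nu').
\end{equation}

\subsection{Existing projections}

The \emph{categorical} projection clips a point to the range of a fixed grid, and divides its mass between the two adjacent grid points by linear interpolation. The \emph{quantile} projection puts mass $1/K$ at each point $F_\nu^{-1}(\frac{2i-1}{2K})$. The \emph{block-mean} projection puts mass $1/K$ at each point $K\int_{(i-1)/K}^{i/K}F_\nu^{-1}$, and is the best approximation in $d_2$ by $K$ equally weighted atoms. If $\nu$ is supported on an interval of length $B$, the block-mean error is at most $B/(2\sqrt K)$. Indeed, the variance within a block is at most a quarter of its squared range, and the ranges sum to at most $B$. Table~\ref{tab} compares these projections with ours.

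\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & No grid & Unbiased update & Mean preserved & Non-expansive in $d_2$\\
\hline
Categorical & no & yes & within the grid & no\\
Quantile & yes & yes & no & no\\
Block-mean & yes & no & yes & yes\\
This paper & yes & yes & yes & yes\\
\hline
\end{tabular}
\caption{Properties of projections onto $K$ atoms.}\label{tab}
\end{table}

\section{WASSERSTEIN POLICY EVALUATION AND WASSERSTEIN Q-LEARNING}\label{sec:algorithm}

\subsection{Distribution parametrisation}

Fix $K\ge2$. As in \citet{QR}, we use the family
\[
\mathcal P=\{\mu_\theta:\theta\in\Theta\},\qquad
\mu_\theta=\frac1K\sum_{i=1}^K\delta_{\theta_i},\qquad
\Theta=\{\theta\in\R^K:\theta_1\le\dots\le\theta_K\}.
\]
We give $\R^K$ the inner product $\langle u,v\rangle=\frac1K\sum_iu_iv_i$, with norm $\|\cdot\|$. Then $d_2(\mu_\theta,\mu_\psi)=\|\theta-\psi\|$ for $\theta,\psi\in\Theta$.

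\subsection{The update direction}

For $1\le i<K$, let $L_i^\theta$ be the CDF of the uniform distribution on $[\theta_i,\theta_{i+1}]$, understood as a Dirac measure if the endpoints coincide. Put $L_0^\theta=1$, $L_K^\theta=0$ and
\[
h_i^\theta=L_{i-1}^\theta-L_i^\theta,\qquad 1\le i\le K.
\]
These functions are non-negative and sum to one. When the atoms are distinct, they are the hat functions of \citet[Proposition~6]{CDRL} for the grid $\theta$. That is, $\sum_iv_ih_i^\theta$ linearly interpolates the values $v_i$ at the points $\theta_i$, and is constant beyond the extreme atoms.

\begin{definition}
For $\theta\in\Theta$ and $\nu\in\mathscr P_2(\R)$, the update direction $G(\theta,\nu)\in\R^K$ is given by
\[
G_i(\theta,\nu)=K\int_\R h_i^\theta(z)\big(F_{\mu_\theta}(z)-F_\nu(z)\big)\dd z.
\]
\end{definition}

To see where this comes from, suppose the atoms are distinct and let $H_i$ be an antiderivative of $h_i^\theta$. The mixture update $(1-\alpha)\mu_\theta+\alpha\nu$ changes the expectation of $H_i$ by $\alpha G_i/K$. Moving the atoms to $\theta+\alpha G$ has the same effect to first order in $\alpha$, and does not add atoms.

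For a target with atoms $y_1,\dots,y_K$, the definition becomes
\begin{equation}\label{eq:atoms}
G_i(\theta,\mu_y)=\sum_{j=1}^K\int_{\theta_j}^{y_j}h_i^\theta(z)\dd z.
\end{equation}
Thus the displacement from each atom to its target is shared among the atoms that lie along the way.

\subsection{Stochastic approximation of the Bellman operator}

Algorithm~\ref{alg} moves the atoms in the direction given by a sampled target, and then sorts them. Its only parameters are $K$ and the stepsizes. We write $\eta_t^s=\mu_{\theta_t(s)}$ for its estimates.

\begin{algorithm}[h]
\caption{Wasserstein temporal-difference update}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_t(s)\in\Theta$ for each $s$, and a pair $s_t$ to update
\STATE Observe $(r_t,x_t')\sim P(\cdot\mid s_t)$
\STATE For evaluation, draw $a_t'\sim\pi(\cdot\mid x_t')$; for control, take $a_t'\in\arg\max_a m(\eta_t^{(x_t',a)})$
\STATE $s_t'\leftarrow(x_t',a_t')$ and $y_t\leftarrow r_t\one+\gamma\theta_t(s_t')$
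\STATE $\theta_{t+1}(s_t)\leftarrow\operatorname{sort}\big(\theta_t(s_t)+\alpha_t(s_t)\,G(\theta_t(s_t),\mu_{y_t})\big)$
\STATE $\theta_{t+1}(s)\leftarrow\theta_t(s)$ for $s\ne s_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:basic}
The map $G$ is jointly continuous, and has the following properties.
\begin{enumerate}
\item[(a)] $\E\,G(\theta,\widehat\nu)=G(\theta,\E\widehat\nu)$ for every random distribution with $\E\widehat\nu\in\mathscr P_2(\R)$.
\item[(b)] $\langle G(\theta,\nu),\one\rangle=m(\nu)-m(\mu_\theta)$.
\item[(c)] $\|G(\theta,\nu)\|\le\sqrt K\,d_2(\mu_\theta,\nu)$. In particular, $G(\theta,\mu_\theta)=0$.
\item[(d)] $G(r\one+c\theta,(f_{r,c})_\#\nu)=c\,G(\theta,\nu)$ for all $r\in\R$ and $c\ge0$.
\end{enumerate}
\end{lemma}

Part (a) is the sense in which the update is unbiased: on average, a sampled target gives the same direction as the full Bellman target. By part (b), the means $m(\eta_t^s)$ follow the classical temporal-difference or Q-learning recursion exactly, along every sample path. The vector \eqref{eq:atoms} can be computed in $O(K)$ operations (Appendix~\ref{app:flux}).

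\section{CONVERGENCE ANALYSIS}\label{sec:analysis}

We first relate the update to Wasserstein geometry and identify the projection it defines. We then bound the error of the projected fixed point, and finally treat sampling and function approximation.

\subsection{Wasserstein geometry}

The following inequality underlies all our positive results.

\begin{proposition}\label{prop:key}
For all $\theta,\psi\in\Theta$ and $\nu,\nu'\in\mathscr P_2(\R)$,
\[
2\big\langle G(\theta,\nu)-G(\psi,\nu'),\,\theta-\psi\big\rangle\le d_2^2(\nu,\nu')-\|\theta-\psi\|^2.
\]
\end{proposition}

The reason is that the inverse of an increasing piecewise linear map is again piecewise linear. As a result, the hat functions of $\theta$ and those of $\psi$ together supply an optimal pair of Kantorovich potentials for $\mu_\theta$ and $\mu_\psi$.

\begin{proposition}\label{prop:proj}
For each $\nu\in\mathscr P_2(\R)$ there is exactly one $\vartheta(\nu)\in\Theta$ such that
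\begin{equation}\label{eq:vi}
\big\langle G(\vartheta(\nu),\nu),\,\psi-\vartheta(\nu)\big\rangle\le0\qquad\text{for all }\psi\in\Theta.
\end{equation}
The map $\PW\nu=\mu_{\vartheta(\nu)}$ fixes every element of $\mathcal P$, preserves means, commutes with $(f_{r,c})_\#$ for $c\ge0$, and is a non-expansion in $d_2$.
\end{proposition}

One may ask whether another construction would achieve the same for other Wasserstein distances. Suppose an algorithm stores only $\theta$, and is at rest when its expected update direction lies in a convex set depending on $\theta$, such as $\{0\}$ or a normal cone. If it is at rest at $\theta$ for each of the targets $\nu$ and $\nu'$, it is also at rest when the target is drawn at random from the two. So if its rest point is always $\Pi(\E\widehat\nu)$, the map $\Pi$ must satisfy the following condition, which is familiar from the theory of elicitation \citep{Osband,Gneiting}.

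\begin{definition}
A \emph{projection} is a map $\Pi$ from the finitely supported distributions on $\R$ to $\mathcal P$ which fixes every element of $\mathcal P$. It is \emph{learnable} if each level set $\{\nu:\Pi\nu=\mu_\theta\}$ is closed under mixtures.
\end{definition}

\begin{theorem}\label{thm:p}
Let $K\ge2$ and $1\le p\le\infty$. A learnable projection which is non-expansive in $d_p$ exists if and only if $p\in\{2,\infty\}$. One which also preserves means exists if and only if $p=2$.
\end{theorem}

\citet[Lemma~2]{CDRL} and \citet[Lemma~5]{QR} gave counterexamples for two particular projections. Theorem~\ref{thm:p} covers every projection onto $\mathcal P$, with no smoothness assumption.

\subsection{Parametrisation and projection}

\begin{proposition}\label{prop:contract}
The operator $\PW\T$ is a $\gamma$-contraction in $\overline d_2$. Its unique fixed point $\etaW\in\mathcal P^{\mathcal S}$ has the same means as $\eta_\pi$, and
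\[
\overline d_2(\etaW,\eta_\pi)\le\frac{2}{1-\gamma}\,\min_{\eta\in\mathcal P^{\mathcal S}}\overline d_2(\eta,\eta_\pi).
\]
\end{proposition}

For returns with range $B$, this gives the bound $B/((1-\gamma)\sqrt K)$. It has the usual form of a one-step error multiplied by a power of the horizon, as do the bounds for the categorical and quantile fixed points \citep{CDRL,QTD}. For those two methods, the dependence on the horizon cannot be removed.

\begin{proposition}\label{prop:lower}
Let $K\ge2$, and consider either the categorical projection on the evenly spaced $K$-point grid on $[0,1]$, or the quantile projection with $K$ atoms. There are a two-state MDP and a discount factor such that all returns lie in $[0,1]$, and the projected fixed point is at $\overline d_1$-distance at least $1/4$ from $\eta_\pi$.
\end{proposition}

For $\PW$, the dependence can be removed altogether.

\begin{theorem}\label{thm:horizon}
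There is an absolute constant $C$ with the following property. For every $K\ge2$, MDP, policy $\pi$, discount factor $\gamma\in[0,1)$, pair $s\in\mathcal S$ and compact interval $I$,
\[
d_2(\etaW^s,\eta_\pi^s)\le C\,|I|\left(\frac{\log^2K}{K}\right)^{1/7}+2\Big(\E_{Z\sim\eta_\pi^s}\big[\dist(Z,I)^2\big]\Big)^{1/2}.
\]
\end{theorem}

The last term vanishes if $\eta_\pi^s$ is supported on $I$. The algorithm does not need to know $I$. The bound at $s$ involves only the return distribution at $s$, so a state with a narrow return distribution is approximated on its own scale, however widely returns vary elsewhere.

To prove the theorem, we view the conditional law of the return along a trajectory as a measure-valued martingale. We show that a smoothed version of this martingale satisfies the projected recursion up to an error which is \emph{quadratic} in its increments. The errors then add up to a quadratic variation, which is bounded regardless of the number of steps. Comparing a stable scheme with a smoothed exact solution is an idea from the numerical analysis of conservation laws \citep{Kuznetsov}.

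\subsection{Stochastic approximation}

We use the standard asynchronous model of \citet{Tsitsiklis}. The initial atoms are arbitrary. The pair $s_t$ and the stepsizes $\alpha_t(s)\in[0,1]$ are measurable with respect to the history $\mathcal F_t$, and $\alpha_t(s)=0$ for $s\ne s_t$. Given $\mathcal F_t$, the transition is sampled as in Algorithm~\ref{alg}. For some constant $C_\alpha$, we assume that almost surely
\begin{equation}\label{eq:rm}
\sum_t\alpha_t(s)=\infty,\qquad\sum_t\alpha_t(s)^2\le C_\alpha\qquad\text{for all }s\in\mathcal S.
\end{equation}

\subsubsection{Convergence of Wasserstein policy evaluation}

\begin{theorem}\label{thm:eval}
Under \eqref{eq:rm}, the evaluation version of Algorithm~\ref{alg} satisfies $\overline d_2(\eta_t,\etaW)\to0$ almost surely.
\end{theorem}

The corresponding proof of \citet{CDRL} rests on stochastic dominance. That route is closed here, since the proof of Theorem~\ref{thm:p} shows that no learnable, mean-preserving projection onto $\mathcal P$ is monotone. Instead, Proposition~\ref{prop:key} bounds the squared errors by an asynchronous recursion with modulus $\gamma^2$.

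\subsubsection{Convergence of Wasserstein Q-learning}

\begin{theorem}\label{thm:control}
Under \eqref{eq:rm}, the means $m(\eta_t^s)$ in the control version of Algorithm~\ref{alg} converge almost surely to the optimal action values. Almost surely, every greedy policy is optimal from some time onwards. If the optimal policy $\pi^*$ is unique, then $\eta_t$ converges almost surely in $\overline d_2$ to the fixed point of $\PW\mathcal T^{\pi^*}$.
\end{theorem}

Unlike Theorem~2 of \citet{CDRL}, this result places no restriction on the support of the targets.

\subsection{Function approximation}

Fix $\pi$, and suppose that the chain $(S_t)$ is irreducible; otherwise, restrict to a recurrent class. Let $\rho$ be its stationary distribution, and put $d_\rho^2(\eta,\eta')=\sum_s\rho(s)d_2^2(\eta^s,\eta'^s)$.

We predict $\eta_w^s=\mu_{\Phi_sw}$, where $\Phi_s\in\R^{K\times d}$ are feature matrices. The weights range over a non-empty closed convex set $\Lambda\subseteq\R^d$ on which $\Phi_sw\in\Theta$ for all $s$. Writing $|w|$ for the Euclidean norm, we assume that for some $\omega>0$,
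\[
\|\Phi_sw\|\le|w|,\qquad\sum_s\rho(s)\|\Phi_sw\|^2\ge\omega|w|^2\qquad\text{for all }w\in\R^d.
\]
Starting from $w_0\in\Lambda$, a transition $(s_t,r_t,s_t')$ gives the update
\begin{equation}\label{eq:fa}
w_{t+1}=\operatorname{proj}_\Lambda\Big(w_t+\frac{\alpha_t}{K}\,\Phi_{s_t}^\top\,G\big(\Phi_{s_t}w_t,\ (f_{r_t,\gamma})_\#\eta_{w_t}^{s_t'}\big)\Big).
\end{equation}

For example, take non-negative, linearly independent features $\phi_1,\dots,\phi_n$ with $|\phi(s)|\le1$, and let $\Phi_sw=\sqrt K\sum_j\phi_j(s)w^j$ with $\Lambda=\Theta^n$. Then $\omega$ is the least eigenvalue of $\E_\rho[\phi\phi^\top]$, and $\operatorname{proj}_\Lambda$ consists of $n$ isotonic regressions. These preserve averages, so the means follow linear TD(0) exactly.

\begin{theorem}\label{thm:fa}
There is a point $w^*\in\Lambda$, independent of $w_0$, such that
\[
d_\rho(\eta_{w^*},\eta_\pi)\le\frac2{1-\gamma}\,\inf_{w\in\Lambda}d_\rho(\eta_w,\eta_\pi),
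\]
and the following hold for $\alpha_t=\dfrac{4}{\omega(1-\gamma^2)(t+t_0)}$ and $t_0=\dfrac{64K}{\omega(1-\gamma^2)^2}$.
\begin{enumerate}
\item[(a)] If the transitions are independent with $s_t\sim\rho$, then
\[
\E|w_t-w^*|^2\le\frac{t_0}{t+t_0}\max\Big\{|w_0-w^*|^2,\ \frac{\sigma^2}{2\omega}\Big\},
\]
where $\sigma^2=\E\|r_0\one+\gamma\Phi_{s_0'}w^*-\Phi_{s_0}w^*\|^2$.
\item[(b)] If the transitions form a single trajectory of $\pi$, then $w_t\to w^*$ almost surely and $\E|w_t-w^*|^2=O(1/t)$.
\end{enumerate}
\end{theorem}

\section{DISCUSSION}

\subsection{Relation to other approaches}

Theorem~\ref{thm:fa} is a Wasserstein counterpart of the theorem of \citet{TVR}. Once Proposition~\ref{prop:key} is available, its proof follows established lines \citep{BMP,Bhandari}. We know of no earlier algorithm with movable atoms that combines such a guarantee with exact means.

There are other ways to retain the mean without a grid. \citet{Stats} learn expectiles, and recover a distribution from them by a separate imputation step. They also discuss moments, which obey exact Bellman equations and so accumulate no projection error, but which must likewise be decoded. Block means can be identified if quantiles are stored alongside them \citep{FZ}. In Algorithm~\ref{alg}, the stored atoms are themselves the prediction, and Theorem~\ref{thm:p} concerns algorithms of this kind.

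\subsection{Open questions}

We do not know the best exponent in Theorem~\ref{thm:horizon}, and have not optimised the constant. The exponent cannot exceed $1/2$, since a Bernoulli distribution with parameter $1/(2K)$ is at distance $1/(2\sqrt K)$ from $\mathcal P$. Proposition~\ref{prop:contract} attains $1/2$ for fixed $\gamma$. We also do not claim that the dependence on $K$ and $\gamma$ in Theorem~\ref{thm:fa} is optimal. Finally, the update can be backpropagated through any network with ordered outputs, but we have not studied its behaviour there, either theoretically or empirically.

\section{CONCLUSION}

We have shown that an unbiased sample-based update can preserve both expected returns and the 2-Wasserstein contraction of the Bellman operator, without a fixed support. For equally weighted atoms, no other Wasserstein distance allows this. The resulting algorithm converges for evaluation, for control and with linear function approximation, and the number of atoms it needs for a given relative accuracy does not depend on the horizon.

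\appendix
\section*{Appendix}

\section{Supporting results}

We use the following standard fact \citep[Theorem~2.3.3]{FP}.

\begin{lemma}\label{lem:vi}
Let $\Lambda$ be a non-empty closed convex subset of a Euclidean space. Let $g$ be a continuous vector field on $\Lambda$ such that $(g(w)-g(w'))\cdot(w-w')\le-c|w-w'|^2$ for some $c>0$ and all $w,w'\in\Lambda$. Then there is exactly one $w^*\in\Lambda$ with $g(w^*)\cdot(w-w^*)\le0$ for all $w\in\Lambda$.
\end{lemma}

\subsection{An alternative form of the update, and proof of Lemma~\ref{lem:basic}}\label{app:flux}

Let $U_\nu(z)=\int_{-\infty}^zF_\nu=\E_{Y\sim\nu}(z-Y)_+$, and write $\avg_J$ for the average over an interval $J$. For $0\le i\le K$, define $D_i(\theta,\nu)=\int(1-L_i^\theta)(F_\nu-F_{\mu_\theta})$. By Fubini's theorem,
\begin{equation}\label{eq:D}
D_0=0,\qquad D_i=\avg_{[\theta_i,\theta_{i+1}]}(U_\nu-U_{\mu_\theta})\quad(1\le i<K),\qquad D_K=m(\mu_\theta)-m(\nu).
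\end{equation}
We have $G_i=K(D_{i-1}-D_i)$, so summation by parts gives
\begin{equation}\label{eq:parts}
\langle G(\theta,\nu),v\rangle=\sum_{i=1}^{K-1}D_i\,(v_{i+1}-v_i)-D_Kv_K.
\end{equation}
If $\nu=\mu_y$, then $U_\nu-U_{\mu_\theta}$ is piecewise linear. All the $D_i$ can then be found in one pass through the merged sorted list of atoms.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Each $U_\nu$ is 1-Lipschitz, and $|U_\nu-U_{\nu'}|\le d_2(\nu,\nu')$, so continuity follows from \eqref{eq:D}. Part (a) is Fubini's theorem, part (b) follows from $\sum_ih_i^\theta=1$, and part (d) is a change of variables. For (c), note that $\sum_i|G_i|\le K\int|F_{\mu_\theta}-F_\nu|=Kd_1(\mu_\theta,\nu)$, that $d_1\le d_2$, and that $\|G\|\le K^{-1/2}\sum_i|G_i|$.
\end{proof}

\subsection{A second-order consistency estimate}

In this subsection $C$ denotes an absolute constant, which may change from line to line. Fix $\kappa,\lambda>0$, put $\ell=1/(K\lambda)$ and $\beta=\ell/\kappa$, and assume $\beta\le1$. Let $\mathcal D$ be the set of probability densities $g$ on $[-2,3]$ such that
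\[
g\ge\lambda,\qquad g=\lambda\ \text{ outside }[-1,2],\qquad g(z)\le e^{|z-z'|/\kappa}g(z')\ \text{ for all }z,z'.
\]
This set is closed under averaging.

To avoid boundary cases, extend $g\in\mathcal D$ to $\R$ by the constant $\lambda$. Let $F(z)=\int_{-2}^zg$ and $Q=F^{-1}:\R\to\R$. For $k\in\mathbb Z$, define
\[
q_k=Q(k/K),\qquad\psi_k=K\int_{(k-1)/K}^{k/K}Q.
\]
The vector $\psi=(\psi_1,\dots,\psi_K)$ consists of the block means of $g$.

\begin{lemma}\label{lem:consistency}
Let $g^0,g^1\in\mathcal D$ have block means $\psi^0,\psi^1$. Put $\dot g=g^1-g^0$, $\dot F(z)=\int_{-2}^z\dot g$, $\dot U(z)=\int_{-2}^z\dot F$ and $\Gamma=\|\dot g\|_\infty+\|\dot F\|_\infty/\kappa$. Then for $1\le i<K$,
\[
\big|D_i(\psi^0,\mu_{\psi^1})-\dot U(q_i^0)\big|\le\frac{C\kappa\,\Gamma^2}{K\lambda^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: regularity of the atoms.} For $g\in\mathcal D$, put $\Delta_k=\psi_{k+1}-\psi_k$ and $a_k=q_k-\psi_k$. Then
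\begin{equation}\label{eq:lengths}
\Delta_k=\frac1K\int_{-1}^1(1-|x|)\,Q'\Big(\frac{k+x}K\Big)\dd x,\qquad
a_k=\frac1K\int_{-1}^0(1+x)\,Q'\Big(\frac{k+x}K\Big)\dd x.
\end{equation}
Since $Q'=1/g(Q)\le1/\lambda$, a shift of the argument by $1/K$ changes $Q$ by at most $\ell$, and $\log Q'$ by at most $\beta$. Therefore
\begin{equation}\label{eq:space}
0<a_k<\Delta_k\le\ell,\qquad\frac{\Delta_{k+1}}{\Delta_k},\ \frac{a_{k+1}}{a_k}\in[e^{-\beta},e^\beta].
\end{equation}

For $u\in[0,1]$, let $g^u=g^0+u\dot g\in\mathcal D$, and mark the associated objects with a superscript $u$. Put $\varepsilon=\Gamma/\lambda$. We have $|Q^u-Q^0|\le\|\dot F\|_\infty/\lambda$ and $|\log g^u-\log g^0|\le\|\dot g\|_\infty/\lambda$. Together these give $|\log(Q^u)'-\log(Q^0)'|\le\varepsilon$. Hence
\begin{equation}\label{eq:time}
|\psi_k^u-\psi_k^0|,\ |q_k^u-q_k^0|\le\kappa\varepsilon,\qquad
\frac{\Delta_k^u}{\Delta_k^0},\ \frac{a_k^u}{a_k^0}\in[e^{-\varepsilon},e^\varepsilon].
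\end{equation}

\emph{Step 2: an integral formula.} Define the step function $q^u(z)=q_k^u$ for $z$ in the cell $[\psi_k^u,\psi_{k+1}^u)$. Put $J=[\psi_i^0,\psi_{i+1}^0]$ and $\bar q=q_i^0\in J$. If $z\in J$ lies in the interior of the $k$th cell, then $0\le k\le K$. Since $\partial_uQ^u=-\dot F(Q^u)/g^u(Q^u)$, we have
\[
\partial_uU_{\mu_{\psi^u}}(z)=-\frac1K\sum_{j=1}^k\partial_u\psi_j^u=\int_0^{k/K}\frac{\dot F(Q^u)}{g^u(Q^u)}=\dot U(q^u(z)).
\]
By \eqref{eq:D}, it follows that
\[
D_i(\psi^0,\mu_{\psi^1})-\dot U(\bar q)=\int_0^1\avg_J\big[\dot U(q^u(\cdot))-\dot U(\bar q)\big]\dd u.
\]
It suffices to bound the integrand in absolute value by $C\kappa\Gamma\ell\varepsilon$. We have $|\dot U'|\le\kappa\Gamma$ and $|\dot U''|\le\Gamma$, and $|q^u-\bar q|\le2\ell$ on $J$. This settles the case $\varepsilon\ge1$. Assume from now on that $\varepsilon<1$. By Taylor's theorem, it is enough to prove
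\begin{equation}\label{eq:moments}
\avg_J(q^u-\bar q)^2\le C\kappa\ell\varepsilon,\qquad|\avg_J(q^u-\bar q)|\le C\ell\varepsilon.
\end{equation}

\emph{Step 3: the second moment.} Suppose the $k$th cell of $g^u$ meets $J$. By \eqref{eq:lengths}, $\Delta_k^u$ is an average of $1/(Kg^u)$ over points within $3\ell$ of $\bar q$. Likewise, $|J|$ is an average of $1/(Kg^0)$ over points within $\ell$ of $\bar q$. As $\beta,\varepsilon\le1$, we obtain $\Delta_k^u\le C|J|$. Hence $|q^u-\bar q|\le C|J|$ on $J$.

By \eqref{eq:time}, outside a subset of $J$ of length at most $2\kappa\varepsilon$ we have $q^u(z)=q_i^u$, which is within $\kappa\varepsilon$ of $\bar q$. Thus $\avg_J|q^u-\bar q|\le C\kappa\varepsilon$. Multiplying by $2\ell$ gives the first bound in \eqref{eq:moments}.

\emph{Step 4: the first moment.} We slide a window of width one cell along the step function $q^u$. Omit the superscript $u$ from $\psi_k$, $\Delta_k$ and $a_k$. For $y=\psi_k+x\Delta_k$ with $x\in[0,1]$, define
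\[
W(y)=(1-x)\Delta_k+x\Delta_{k+1},\qquad N(y)=\avg_{[y,\,y+W(y)]}q^u-y.
\]
A fraction $x'=x\Delta_{k+1}/W(y)$ of the window lies in cell $k+1$, and the rest lies in cell $k$. Therefore
\[
N(y)=a_k+x'(a_{k+1}-a_k)+(x'-x)\Delta_k,\qquad
\frac{\mathrm dx'}{\mathrm dx}=\frac{\Delta_k\Delta_{k+1}}{W(y)^2}\in[e^{-\beta},e^\beta].
\]
So $W$ and $N$ are continuous on $\R$, with $W(\psi_k)=\Delta_k$ and $N(\psi_k)=a_k$. By \eqref{eq:space}, both are $C\beta$-Lipschitz.

Take $y=\psi_i^0$, which is within $\kappa\varepsilon$ of $\psi_i^u$. Using \eqref{eq:time} and $\beta\kappa=\ell$, we find
\[
\big|W(y)-|J|\big|\le C\ell\varepsilon,\qquad|N(y)-a_i^0|\le C\ell\varepsilon.
\]
Let $J'=[y,y+W(y)]$. Since $y+a_i^0=\bar q$, the second inequality says that $|\avg_{J'}(q^u-\bar q)|\le C\ell\varepsilon$. The interval $J'$ is covered by the cell containing $y$ and the next cell, and both have length at most $C|J|$. Hence $|J'|\le C|J|$, and $|q^u-\bar q|\le C|J|$ on $J\cup J'$. The two intervals have the same left endpoint, so
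\[
\Big|\int_J(q^u-\bar q)\Big|\le\Big|\int_{J'}(q^u-\bar q)\Big|+C|J|\,\big||J'|-|J|\big|\le C|J|\ell\varepsilon.
\]
This is the second bound in \eqref{eq:moments}.
\end{proof}

\section{Proofs of results in Section~\ref{sec:analysis}}

\subsection{Proof of Proposition~\ref{prop:key}}

By continuity, we may assume that $\theta$ and $\psi$ are strictly increasing. Put $v=\theta-\psi$ and
\[
S(y)=y-\sum_iv_ih_i^\theta(y).
\]
This map sends $\theta_i$ to $\psi_i$, is affine between consecutive atoms, and has slope one beyond the extreme atoms. It is therefore an increasing bijection of $\R$. Its inverse has the same description with $\theta$ and $\psi$ exchanged, so
\[
S^{-1}(z)=z+\sum_iv_ih_i^\psi(z).
\]
Let $\varphi$ be an antiderivative of $S$, and let $\varphi^*$ be its convex conjugate, whose derivative is $S^{-1}$. Put $A(y)=y^2/2-\varphi(y)$ and $B(z)=z^2/2-\varphi^*(z)$. The Fenchel--Young inequality gives
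\begin{equation}\label{eq:young}
A(y)+B(z)\le\tfrac12(y-z)^2,\qquad\text{with equality at each }(\theta_i,\psi_i).
\end{equation}
The derivatives $A'=\sum_iv_ih_i^\theta$ and $B'=-\sum_iv_ih_i^\psi$ are bounded. Integration by parts yields
\[
\int A\dd(\nu-\mu_\theta)=\langle G(\theta,\nu),v\rangle,\qquad
\int B\dd(\nu'-\mu_\psi)=-\langle G(\psi,\nu'),v\rangle.
\]
Integrating \eqref{eq:young} against an optimal coupling gives $\int A\dd\nu+\int B\dd\nu'\le\frac12d_2^2(\nu,\nu')$. The equality cases give $\int A\dd\mu_\theta+\int B\dd\mu_\psi=\frac12\|v\|^2$. Subtracting proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:proj}}

Proposition~\ref{prop:key} with $\nu'=\nu$ shows that Lemma~\ref{lem:vi} applies to $G(\cdot,\nu)$ on $\Theta$. This gives existence and uniqueness. Since $G(\theta,\mu_\theta)=0$, we have $\vartheta(\mu_\theta)=\theta$. Taking $\psi=\vartheta(\nu)\pm\one$ in \eqref{eq:vi} and using Lemma~\ref{lem:basic}(b) shows that means are preserved. Commutation with $(f_{r,c})_\#$ follows from Lemma~\ref{lem:basic}(d) and uniqueness.

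Finally, take $\theta=\vartheta(\nu)$ and $\psi=\vartheta(\nu')$ in Proposition~\ref{prop:key}. The left-hand side is non-negative by \eqref{eq:vi}, so $\|\theta-\psi\|\le d_2(\nu,\nu')$. \qed

\subsection{Proof of Theorem~\ref{thm:p}}

\emph{Existence.} For a fixed value of $\vartheta(\nu)$, condition \eqref{eq:vi} is a family of affine inequalities in $\nu$. So $\PW$ is learnable, which settles $p=2$. The quantile projection is non-expansive in $d_\infty$, because it evaluates the left-continuous quantile function at fixed levels. It is learnable, because $F^{-1}(\tau)=z$ means that $F(z)\ge\tau$ and $F(y)<\tau$ for all $y<z$, and mixtures preserve these conditions.

For the converse, let $\Pi$ be learnable and non-expansive in $d_p$. Identify each distribution with its quantile function $Q$, so that elements of $\Theta$ are step functions on $(0,1)$.

\emph{Means and translations.} Suppose $p<\infty$. For constants $c$ we have $\|\Pi Q-c\|_p\le\|Q-c\|_p$. For any bounded $Q$, we also have $\|Q-c\|_p=|c|-\operatorname{sign}(c)\int Q+o(1)$ as $|c|\to\infty$. Letting $c\to\pm\infty$ shows that $\Pi$ preserves means. It therefore remains to prove that a mean-preserving $\Pi$ forces $p=2$.

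If $p>1$, the function $\Pi(Q+c)-\Pi Q$ has mean $c$ and $L^p$ norm at most $|c|$, so it equals $c$. Thus $\Pi$ commutes with translations.

\emph{The case $p=1$.} Let $\theta=\Pi Q$. Non-expansiveness and equality of means give $\int(\theta-\psi)_+\le\int(Q-\psi)_+$ for all $\psi\in\Theta$. Let $\tau=k/K$ with $0<k<K$. Taking $\psi=-c$ on $(0,\tau)$ and $\psi=c$ on $(\tau,1)$, with $c$ large, gives $\int_0^\tau\theta\le\int_0^\tau Q$. Taking $\psi$ to be the constant $z=Q(\tau)$ gives
\[
\int_\tau^1(\theta-z)\le\int(Q-z)_+=\int_\tau^1(Q-z).
\]
Since the means agree, both are equalities. So $\Pi$ is the block-mean projection.

Now let $\theta=(0,4,10,\dots,10)$. Form $\nu$ from $\mu_\theta$ by splitting the atom at $0$ equally between $-3$ and $3$. Form $\nu'$ by splitting the atom at $4$ equally between $1$ and $7$. Both have block means $\theta$, but the first block mean of $(\nu+\nu')/2$ is $-1/2$. This contradicts learnability.

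\emph{The case $p=\infty$.} We use an argument of \citet{CT}. If $Q\le Q'$ and $c=\|Q'-Q\|_\infty$, then $\|Q+c-Q'\|_\infty\le c$. Hence $\Pi Q+c-\Pi Q'\le c$, so $\Pi$ is monotone. For arbitrary $Q$ and $Q'$, monotonicity and preservation of means give
\[
\|\Pi Q-\Pi Q'\|_1\le\int\big(\Pi(Q\vee Q')-\Pi(Q\wedge Q')\big)=\|Q-Q'\|_1.
\]
This was excluded in the previous case.

\emph{The case $1<p<\infty$.} We examine the effect of moving a small mass between the first two atoms. Put $b=(-1,1,0,\dots,0)$ and
\[
\nu_\epsilon(y)=\frac1K\sum_i(1+\epsilon b_i)\,\delta_{y_i},\qquad0<|\epsilon|<1.
\]
Fix $\theta\in\Theta$ with all gaps at least $2$, so that the cube $\theta+[-1,1]^K$ lies in $\Theta$. On this cube, $y\mapsto\Pi\nu_\epsilon(y)$ is continuous. Comparison with $\mu_y$ shows that it is uniformly within $O(|\epsilon|^{1/p})$ of the identity. For small $|\epsilon|$, Brouwer's theorem applied to $y\mapsto\theta+y-\Pi\nu_\epsilon(y)$ therefore gives a point $y^\epsilon$ of the cube with $\Pi\nu_\epsilon(y^\epsilon)=\theta$. Write $y^\epsilon=\theta-\epsilon k^\epsilon$.

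We first show that $k^\epsilon$ is bounded. For $v\in\{-1,1\}^K$, couple $\nu_\epsilon(y^\epsilon)$ with $\mu_{\theta-v}\in\mathcal P$ atom by atom, except for a mass $|\epsilon|/K$. Non-expansiveness gives
\[
K\le\sum_i|v_i-\epsilon k_i^\epsilon|^p+O(|\epsilon|).
\]
Choose $v_i$ to have the sign of $\epsilon k_i^\epsilon$. The $i$th summand is then at most $1-|\epsilon k_i^\epsilon|$, so $k^\epsilon=O(1)$.

Pass to a sequence $\epsilon\downarrow0$ along which $k^{\epsilon}\to k^+$ and $k^{-\epsilon}\to k^-$. By learnability, the equal mixture of $\nu_\epsilon(y^\epsilon)$ and $\nu_{-\epsilon}(y^{-\epsilon})$ also projects to $\theta$. This mixture gives total mass exactly $1/K$ to its two atoms with index $i$. Comparison with $\mu_{\theta-v}$ now gives
\begin{align*}
K&\le\sum_i\Big[\frac{1+\epsilon b_i}2|v_i-\epsilon k_i^\epsilon|^p+\frac{1-\epsilon b_i}2|v_i+\epsilon k_i^{-\epsilon}|^p\Big]\\
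&=K+\frac{p\epsilon}2\sum_iv_i(k_i^--k_i^+)+o(\epsilon).
\end{align*}
As $v\in\{-1,1\}^K$ is arbitrary, $k^+=k^-$. Call the common limit $k(\theta)$. Preservation of means gives $\sum_ik_i(\theta)=\theta_2-\theta_1$.

Apply this construction, along a common sequence, to $\theta=(3,6,\dots,3K)$ and $\theta'=\theta-(0,1,\dots,1)$. The vector $\chi=k(\theta)-k(\theta')$ satisfies $\sum_i\chi_i=1$. For $u\in\R$, translate the distribution constructed for $\theta$ by $u$, and couple it atom by atom with the one constructed for $\theta'$. With $c(z)=|z|^p$ and $v=(u,u+1,\dots,u+1)$, we obtain
\[
\sum_ic(v_i)\le\sum_i(1+\epsilon b_i)\,c\big(v_i-\epsilon\chi_i+o(\epsilon)\big)
\]
for both signs of $\epsilon$. Since $c$ is differentiable, the first-order term must vanish:
\[
c(u+1)-c(u)=\chi_1c'(u)+(1-\chi_1)c'(u+1).
\]
Taking $u=0$ gives $1=(1-\chi_1)p$, and taking $u=-1$ gives $1=\chi_1p$. Adding these, $p=2$. \qed

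\subsection{Proof of Proposition~\ref{prop:contract}}

Contractivity follows from Proposition~\ref{prop:proj}, and Banach's theorem gives the fixed point. Its means satisfy the classical Bellman equation, so they equal those of $\eta_\pi$. For $\eta\in\mathcal P^{\mathcal S}$ we have $\PW\eta=\eta$, and hence
\[
\overline d_2(\etaW,\eta)\le\overline d_2(\T\etaW,\eta)\le\gamma\,\overline d_2(\etaW,\eta_\pi)+\overline d_2(\eta_\pi,\eta).
\]
The triangle inequality now gives $(1-\gamma)\overline d_2(\etaW,\eta_\pi)\le2\overline d_2(\eta,\eta_\pi)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Both examples have a single action. In each case we bound $d_1$ from below by the difference of the means.

For the categorical projection, let $\Delta=1/(K-1)$. Let two states alternate deterministically, with rewards $-\gamma\Delta/2$ and $\Delta/2$. Their returns are $0$ and $\Delta/2$. As $\gamma\to1$, any limit of the fixed points at the first state is invariant for the following chain on the grid: move up with probability $1/2$, then down with probability $1/2$, suppressing moves that leave the grid. By detailed balance, the unique invariant law is proportional to $(1,\dots,1,\frac12)$. Its mean is $(K-1)/(2K-1)\ge1/3$.

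For the quantile projection, let $\epsilon=1/(4K)$. With probability $1-\epsilon$, the first state returns to itself with reward $0$. Otherwise it gives reward $1$ and moves to an absorbing state with reward $0$. The fixed point is $\delta_0$ at both states. The true mean at the first state is $\epsilon/(1-\gamma(1-\epsilon))$, which tends to $1$ as $\gamma\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

Put $\kappa=(\log^2K/K)^{1/7}$, and let $C$ again denote absolute constants. We first prove a statement about arbitrarily many nested projections.

\begin{lemma}\label{lem:nested}
Let $(\mathcal F_t)_{t=0}^n$ be a filtration with $\mathcal F_0$ trivial, and write $\E_t=\E[\cdot\mid\mathcal F_t]$. Let $Y\in[0,1]$ be $\mathcal F_n$-measurable. Define $\theta^n=Y\one$ and $\theta^t=\vartheta(\E_t\mu_{\theta^{t+1}})$ for $t<n$. Then $d_2(\mu_{\theta^0},\Law Y)\le C\kappa$.
\end{lemma}

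\begin{proof}
Non-expansiveness, applied against $\delta_0$, gives $\|\theta^t\|^2\le\E_t\|\theta^{t+1}\|^2$, so $\|\theta^t\|\le1$. The distance in question is thus at most $2$, and we may assume that $K$ exceeds any given absolute constant.

\emph{Step 1: a smoothed martingale.} Define a probability density on $[-2,3]$ by
\[
g_Y(z)=c\max\big\{\kappa^{-1}e^{-|z-Y|/\kappa},\ \kappa^2\big\}.
\]
For large $K$, the maximum equals $\kappa^2$ whenever $|z-Y|\ge1$. So the normalising constant $c$ does not depend on $Y$, and $1/3\le c\le1$. Put $\lambda=c\kappa^2$. Then $g_Y\in\mathcal D$, and for large $K$ we have $\beta=1/(K\lambda\kappa)\le1$ and $K\lambda\ge2$.

Let $g^t=\E_tg_Y\in\mathcal D$, and let $\psi^t$ be its vector of block means. We have $\int(z-Y)^2g_Y(z)\dd z\le C\kappa^2$. Jensen's inequality and the block-mean error bound of Section~\ref{sec:background} therefore give
\begin{equation}\label{eq:ends}
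\|\theta^n-\psi^n\|\le C\kappa,\qquad d_2(\mu_{\psi^0},\Law Y)\le\frac5{2\sqrt K}+C\kappa\le C\kappa.
\end{equation}

\emph{Step 2: quadratic variation.} Let $\Gamma_t$ be the quantity $\Gamma$ of Lemma~\ref{lem:consistency} for the pair $(g^t,g^{t+1})$. Regard the densities as functions on a circle of length $5$. The derivative of $g_Y$ has total variation at most $C/\kappa^2$. So for $j\ne0$, the $j$th Fourier coefficient of $g_Y$ is bounded by $A_j=C\min\{1,(\kappa j)^{-2}\}$.

The $j$th coefficient of $g^t$ is then a martingale bounded by $A_j$. Its increments $\xi_{t,j}$ are orthogonal, so $\E_u\sum_{t\ge u}|\xi_{t,j}|^2\le A_j^2$. The zeroth coefficient is constant. Summing the Fourier series of $g^{t+1}-g^t$, and also integrating it term by term, gives
\[
\Gamma_t\le C\sum_{j\ne0}\Big(1+\frac1{\kappa|j|}\Big)|\xi_{t,j}|.
\]
By Minkowski's inequality, for every $u$,
\begin{equation}\label{eq:qv}
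\Big(\E_u\sum_{t=u}^{n-1}\Gamma_t^2\Big)^{1/2}\le C\sum_{j\ne0}\Big(1+\frac1{\kappa|j|}\Big)A_j\le\frac{C\log(1/\kappa)}\kappa\le\frac{C\log K}\kappa.
\end{equation}

\emph{Step 3: the residual.} Put $D_i^t=D_i(\psi^t,\E_t\mu_{\psi^{t+1}})=\E_tD_i(\psi^t,\mu_{\psi^{t+1}})$. Block means preserve the mean, so $D_K^t=0$. The term $\dot U(q_i^t)$ in Lemma~\ref{lem:consistency} is linear in $g^{t+1}-g^t$, and $q_i^t$ is $\mathcal F_t$-measurable. This term therefore has conditional mean zero, and
\[
|D_i^t|\le\frac{C}{K\kappa^3}\,\E_t\Gamma_t^2\qquad(1\le i<K).
\]

Let $j=\lceil K\lambda/2\rceil\le K\lambda$. The first $j$ and last $j$ block means are the same for all densities in $\mathcal D$. For $i<j$, the restriction of $U_{\mu_\psi}$ to $[\psi_i,\psi_{i+1}]$ depends only on these fixed atoms. For $i>K-j$, the same is true of
\[
U_{\mu_\psi}(z)+m(\mu_\psi)=z+\frac1K\sum_k(\psi_k-z)_+.
\]
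Since $m(\mu_{\psi^t})$ is a martingale, $D_i^t=0$ unless $j\le i\le K-j$.

Put $v^t=\theta^t-\psi^t$. The vector $\theta^t$ is sorted and $\psi^t$ has entries in $[-2,3]$. Considering the last $j$ and the first $j$ coordinates gives
\[
\theta_{K-j+1}^t\le3+\sqrt{K/j}\,\|v^t\|,\qquad\theta_j^t\ge-2-\sqrt{K/j}\,\|v^t\|.
\]
Both vectors are sorted, so
\[
\sum_{i=j}^{K-j}|v_{i+1}^t-v_i^t|\le\theta_{K-j+1}^t-\theta_j^t+5\le C\big(1+\|v^t\|/\kappa\big).
\]
By \eqref{eq:parts}, we conclude that
\begin{equation}\label{eq:residual}
\big\langle G(\psi^t,\E_t\mu_{\psi^{t+1}}),v^t\big\rangle\le\frac C{K\kappa^3}\Big(1+\frac{\|v^t\|}\kappa\Big)\E_t\Gamma_t^2.
\end{equation}

\emph{Step 4: stability.} By \eqref{eq:vi}, $\langle G(\theta^t,\E_t\mu_{\theta^{t+1}}),v^t\rangle\ge0$. Proposition~\ref{prop:key} and \eqref{eq:convex} then give
\[
\|v^t\|^2\le\E_t\|v^{t+1}\|^2+2\big\langle G(\psi^t,\E_t\mu_{\psi^{t+1}}),v^t\big\rangle.
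\]
Let $M=\max_t\operatorname{ess\,sup}\|v^t\|$, which is at most $4$. Iterate this inequality from any time up to $n$, and use \eqref{eq:ends}, \eqref{eq:qv} and \eqref{eq:residual}. We obtain
\[
M^2\le C\kappa^2+\frac{C\log^2K}{K\kappa^5}\Big(1+\frac M\kappa\Big)\le C(\kappa^2+\kappa M),
\]
by the choice of $\kappa$. Hence $M\le C\kappa$, and the second bound in \eqref{eq:ends} completes the proof.
\end{proof}

We now prove the theorem. Let $\theta^*(s)$ be the atoms of $\etaW^s$. Run $\pi$ from $S_0=s$, and let $\mathcal F_t$ be generated by $S_0,R_0,\dots,R_{t-1},S_t$. Put $Z_t=\sum_{u<t}\gamma^uR_u$, which converges in $L^2$ to the return $Z$, and define
\[
\widetilde\theta^t=Z_t\one+\gamma^t\theta^*(S_t).
\]
We have $\E_t\mu_{\widetilde\theta^{t+1}}=(f_{Z_t,\gamma^t})_\#(\T\etaW)^{S_t}$. Since $\PW$ commutes with this pushforward, the fixed point equation gives $\widetilde\theta^t=\vartheta(\E_t\mu_{\widetilde\theta^{t+1}})$.

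Fix $n$, let $Y_n$ be the point of $I$ nearest to $Z_n$, and define $\theta^t$ from $Y_n$ as in Lemma~\ref{lem:nested}. After an affine rescaling, that lemma gives $d_2(\mu_{\theta^0},\Law Y_n)\le C|I|\kappa$; this is trivial if $I$ is a point. Non-expansiveness and \eqref{eq:convex}, applied $n$ times, give $\|\widetilde\theta^0-\theta^0\|^2\le\E\|\widetilde\theta^n-Y_n\one\|^2$. Therefore
\[
d_2(\etaW^s,\eta_\pi^s)\le\big(\E\|\widetilde\theta^n-Y_n\one\|^2\big)^{1/2}+C|I|\kappa+\big(\E(Y_n-Z)^2\big)^{1/2}.
\]
As $n\to\infty$, both expectations tend to $\E[\dist(Z,I)^2]$. \qed

\subsection{Proofs of Theorems~\ref{thm:eval} and~\ref{thm:control}}

Sorting does not change the mean. So in the control case, Lemma~\ref{lem:basic}(b) shows that $Q_t(s)=m(\eta_t^s)$ satisfies
\[
Q_{t+1}(s_t)=Q_t(s_t)+\alpha_t(s_t)\big(r_t+\gamma\max_aQ_t(x_t',a)-Q_t(s_t)\big).
\]
In a finite discounted MDP with finite reward variances, this recursion converges almost surely to the optimal action values under \eqref{eq:rm} \citep[Theorem~4]{Tsitsiklis}. As $\mathcal S$ is finite, all greedy actions are eventually optimal.

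We treat the two remaining claims together. For evaluation, put $s_t^\circ=s_t'$. For control with a unique optimal policy, put $\pi=\pi^*$ and $s_t^\circ=(x_t',\pi^*(x_t'))$. In both cases, $s_t'=s_t^\circ$ for all $t\ge N$, where $N$ is almost surely finite. The martingales below are defined using $s_t^\circ$ at all times, so $N$ need not be a stopping time.

\emph{The noise.} Let $\theta^*(s)$ be the atoms of $\etaW^s$, and put
\[
e_t(s)=\|\theta_t(s)-\theta^*(s)\|^2,\qquad\bar e_t=\max_se_t(s),\qquad M_t=1+\max_{u\le t}\bar e_u.
\]
Let $y_t^*=r_t\one+\gamma\theta^*(s_t^\circ)$ and $\zeta_t=\|y_t^*-\theta^*(s_t)\|^2$, and define
\[
n_t=\frac2{M_t}\Big\langle G(\theta^*(s_t),\mu_{y_t^*})-G\big(\theta^*(s_t),(\T\etaW)^{s_t}\big),\ \theta_t(s_t)-\theta^*(s_t)\Big\rangle.
\]
By Lemma~\ref{lem:basic}(a), $\E[n_t\mid\mathcal F_t]=0$. By Lemma~\ref{lem:basic}(c) and the moment assumption, $\E[\zeta_t\mid\mathcal F_t]$ and $\E[n_t^2\mid\mathcal F_t]$ are bounded by a constant. So $\sum_t\alpha_t(s)n_t$ is a martingale bounded in $L^2$, and $\sum_t\alpha_t(s)^2(1+\zeta_t)$ has finite expectation. It follows that the series with terms
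\[
b_t(s)=\alpha_t(s)n_t+8K\alpha_t(s)^2(1+\zeta_t)
\]
converges almost surely for every $s$. Fix a sample path on which these series converge, $N$ is finite, and \eqref{eq:rm} holds.

\emph{One step.} Let $t\ge N$ and $\widehat G_t=G(\theta_t(s_t),\mu_{y_t})$. We have $d_2^2(\mu_{y_t},\mu_{y_t^*})\le\gamma^2\bar e_t$. Apply Proposition~\ref{prop:key} to the pairs $(\theta_t(s_t),\mu_{y_t})$ and $(\theta^*(s_t),\mu_{y_t^*})$, and use \eqref{eq:vi} at the fixed point. This gives
\[
2\langle\widehat G_t,\theta_t(s_t)-\theta^*(s_t)\rangle\le\gamma^2\bar e_t-e_t(s_t)+M_tn_t.
\]
Lemma~\ref{lem:basic}(c) gives $\|\widehat G_t\|^2\le K(2\zeta_t+8\bar e_t)\le8KM_t(1+\zeta_t)$. By the rearrangement inequality, sorting a vector cannot increase its distance to $\theta^*(s_t)\in\Theta$. Expanding the square, we obtain for every $s$
\begin{equation}\label{eq:rec}
e_{t+1}(s)\le(1-\alpha_t(s))e_t(s)+\alpha_t(s)\gamma^2\bar e_t+M_tb_t(s).
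\end{equation}

\emph{Iteration.} For $T\ge N$, let $\epsilon_T=\max_s\sup_{t\ge u\ge T}|\sum_{k=u}^tb_k(s)|$, which tends to zero as $T\to\infty$. For fixed $t$ and $s$, the weights $c_u=M_u\prod_{k=u+1}^t(1-\alpha_k(s))$ are non-negative and non-decreasing in $u$, and $c_t=M_t$. Summation by parts gives $\sum_{u=T}^tc_ub_u(s)\le\epsilon_TM_t$. Iterating \eqref{eq:rec} therefore yields
\begin{equation}\label{eq:unroll}
e_{t+1}(s)\le\bar e_T\prod_{k=T}^t(1-\alpha_k(s))+\gamma^2\max_{T\le u\le t}\bar e_u+\epsilon_TM_t.
\end{equation}
Choose $T$ with $\gamma^2+\epsilon_T<1$. Then $M_{t+1}\le\max\{M_t,\,1+\bar e_T+(\gamma^2+\epsilon_T)M_t\}$ for $t\ge T$, so $M_\infty=\sup_tM_t$ is finite. Letting $t\to\infty$ in \eqref{eq:unroll} and using \eqref{eq:rm} gives
\[
\limsup_t\bar e_t\le\gamma^2\sup_{u\ge T}\bar e_u+\epsilon_TM_\infty.
\]
Letting $T\to\infty$ gives $\limsup_t\bar e_t\le\gamma^2\limsup_t\bar e_t$. Hence $\bar e_t\to0$. \qed

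\subsection{Proof of Theorem~\ref{thm:fa}}

\emph{The limit point.} By \eqref{eq:convex} and stationarity of $\rho$, the operator $\T$ is a $\gamma$-contraction in $d_\rho$. Define the continuous vector field
\[
g(w)=\frac1K\sum_s\rho(s)\,\Phi_s^\top G\big(\Phi_sw,(\T\eta_w)^s\big),\qquad w\in\Lambda.
\]
Averaging Proposition~\ref{prop:key} over $s\sim\rho$ gives
\[
2(g(w)-g(w'))\cdot(w-w')\le-(1-\gamma^2)\,d_\rho^2(\eta_w,\eta_{w'})\le-(1-\gamma^2)\,\omega|w-w'|^2.
\]
Let $w^*$ be the point given by Lemma~\ref{lem:vi}. For $w\in\Lambda$, apply Proposition~\ref{prop:key} to the pairs $(\Phi_sw^*,(\T\eta_{w^*})^s)$ and $(\Phi_sw,\eta_w^s)$. Since $G$ vanishes at the second pair,
\[
0\le2g(w^*)\cdot(w^*-w)\le d_\rho^2(\T\eta_{w^*},\eta_w)-d_\rho^2(\eta_{w^*},\eta_w).
\]
Thus $d_\rho(\eta_{w^*},\eta_w)\le\gamma d_\rho(\eta_{w^*},\eta_\pi)+d_\rho(\eta_\pi,\eta_w)$. The triangle inequality gives the approximation bound.

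\emph{One step.} Let $P^\pi$ be the transition matrix on $\mathcal S$, acting on the argument $s$. Put $e(w,s)=\|\Phi_s(w-w^*)\|^2$ and $\mathcal E(w)=\sum_s\rho(s)e(w,s)$, and define
\[
H(w,s)=\gamma^2(P^\pi e)(w,s)-e(w,s)+2\big\langle G(\Phi_sw^*,(\T\eta_{w^*})^s),\Phi_s(w-w^*)\big\rangle.
\]
This is a polynomial of degree at most two in $w$. By the choice of $w^*$, its average $\bar H(w)=\sum_s\rho(s)H(w,s)$ is at most $-(1-\gamma^2)\mathcal E(w)$ on $\Lambda$.

Let $u_t=|w_t-w^*|^2$, and let $\widehat G_t$ be the value of $G$ in \eqref{eq:fa}. Write $\E_t$ for expectation given the earlier transitions and $s_t$. The map $\operatorname{proj}_\Lambda$ is non-expansive. The adjoint of $\Phi_s$ is $\Phi_s^\top/K$, which has norm at most one. Applying Proposition~\ref{prop:key} to the sampled targets at $w_t$ and $w^*$, followed by Lemma~\ref{lem:basic}(a), gives
\begin{equation}\label{eq:fastep}
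\E_tu_{t+1}\le u_t+\alpha_tH(w_t,s_t)+\alpha_t^2\,\E_t\|\widehat G_t\|^2.
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:basic}(c) and stationarity, $\E[\|\widehat G_t\|^2\mid w_t]\le K(2\sigma^2+8\mathcal E(w_t))$. Our stepsizes satisfy $\alpha_t\le(1-\gamma^2)/(16K)$. With $n=t+t_0$, averaging \eqref{eq:fastep} gives
\[
\E u_{t+1}\le\E u_t-\frac{\alpha_t(1-\gamma^2)}2\,\E\mathcal E(w_t)+2K\sigma^2\alpha_t^2
\le\Big(1-\frac2n\Big)\E u_t+\frac{t_0\sigma^2}{2\omega n^2}.
\]
Let $A=t_0\max\{u_0,\sigma^2/(2\omega)\}$. If $\E u_t\le A/n$, then $\E u_{t+1}\le A(n-1)/n^2\le A/(n+1)$. The claim follows by induction.

\emph{Part (b).} Here constants $C$ may depend on the problem. The chain is finite and irreducible, so the Poisson equation $V-P^\pi V=H-\bar H$ can be solved coefficient by coefficient. This gives a polynomial $V(w,s)$ of degree at most two in $w$. Adding a multiple of $1+|w-w^*|^2$ leaves the equation unchanged, so we may assume
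\[
0\le V(w,s)\le C(1+|w-w^*|^2).
\]
We have $\E_t\|\widehat G_t\|^2\le C(1+u_t)$ and $|w_{t+1}-w_t|\le\alpha_t\|\widehat G_t\|$. Since $V$ is quadratic, it follows that
\[
\E_tV(w_{t+1},s_{t+1})\le(P^\pi V)(w_t,s_t)+C\alpha_t(1+u_t).
\]
Put $\widetilde u_t=u_t+\alpha_tV(w_t,s_t)$, so that $u_t\le\widetilde u_t\le u_t+C\alpha_t(1+u_t)$. Using \eqref{eq:fastep} and $\alpha_{t+1}\le\alpha_t$, we obtain
\[
\E_t\widetilde u_{t+1}\le\widetilde u_t+\alpha_t\bar H(w_t)+C\alpha_t^2(1+u_t)
\le\Big(1-\frac4n+\frac C{n^2}\Big)\widetilde u_t+\frac C{n^2}.
\]
For large $t$, the factor in brackets is at most $1-2/n$. The induction in part (a) then gives $\E\widetilde u_t=O(1/t)$. Moreover, $\widetilde u_t+C\sum_{k\ge t}(k+t_0)^{-2}$ is a non-negative supermartingale from some deterministic time onwards. So $\widetilde u_t$ converges almost surely, and by Fatou's lemma its limit is zero. \qed

\end{document}
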